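# A Short Proof of Kuruc's Theorem on Probability Measure Estimation in Positron Emission Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

In an idealized model of positron emission tomography, $n$ points are drawn independently from an arbitrary probability measure $\mu$ on the unit square. Through each point one observes a line with an independent, uniformly distributed orientation. Take the loss in estimating $\mu$ to be the squared $L^2$ Sobolev norm of order $-\alpha$. Kuruc proved that the minimax risk is $O(n^{-1})$ exactly when $\alpha>3/2$, and that the condition becomes $\alpha>1$ if the points themselves are observed.

We give a short, self-contained proof of both statements by bounding the error in the Fourier transform of $\mu$ one frequency at a time. The same bounds show that, for line observations and $\alpha=3/2$, the minimax risk has exact order $n^{-1}\log n$.

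# Chapter 1. Introduction

## 1.1 Overview

A positron emission tomography (PET) scanner records a line through the site of each detected emission, but not the site itself. In the usual planar idealization, the site $X$ has an unknown law $\mu$ in $P(S)$, the set of probability measures on $S=[-1/2,1/2]^2$. An angle $\theta$ is drawn uniformly from $[0,\pi)$, independently of $X$. Writing $\omega=(\cos\theta,\sin\theta)$, one observes

$$Y=(\theta,s),\qquad s=\omega\cdot X,$$

which specifies the line through $X$ perpendicular to $\omega$. The law of $Y$ is the scaled Radon transform $T\mu$.

We treat this experiment together with the direct experiment, in which $Y=X$. Put $\beta=1$ for line observations and $\beta=0$ for direct observations. The minimax risk given $n$ independent copies of $Y$ is

$$r_{n,\beta}(\alpha)=\inf_{\tilde\mu_n}\ \sup_{\mu\in P(S)}E_\mu\|\tilde\mu_n-\mu\|^2_{L^2_{-\alpha}(\mathbb R^2)},$$

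where the infimum runs over all estimators, including randomized ones.

**Theorem 1.1.1 (Kuruc [Kur94, rem. 5.1.6])** *Let $\alpha\in\mathbb R$ and $\beta\in\{0,1\}$. Then $r_{n,\beta}(\alpha)=O(n^{-1})$ if and only if $\alpha>1+\beta/2$. In that case the rate is attained by estimators with values in $P(S)$.*

Most minimax theory for PET assumes a smooth density. Johnstone and Silverman [JS90] found the rates for integrated squared error over smoothness classes on the disk. Cavalier [Cav00] constructed efficient estimators for densities whose Fourier transforms decay exponentially. Arbitrary measures are allowed by Cholaquidis [Cho26], who studies Wasserstein loss when a range of directions is missing.

The only earlier proof of theorem 1.1.1 known to us is the original one. Its upper bound depends on the bicontinuity of the Radon transform between Sobolev spaces on the plane and on the manifold of lines, which requires interpolation and several norm equivalences [Kur94, ch. 3, app. A.1]. Its lower bound uses a comparison of planar and periodic Sobolev norms, a Fisher information estimate, and the local asymptotic minimax theorem [Kur94, secs. 3.3, 4.1].

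The proof below uses no Sobolev space theory beyond the definition of the norm, and no asymptotic decision theory. The risk is a weighted integral of the mean squared error at frequency $\xi$. In chapter 2, a single prior forces this error to be at least a constant times $|\xi|^\beta/n$ throughout a growing annulus. In chapter 3, a sample mean achieves an error of at most a constant times $(1+|\xi|)^\beta/n$. Both directions thus reduce to the fact that

$$\int_{|\xi|\ge1}|\xi|^{\beta-2\alpha}\,d\xi<\infty\quad\Longleftrightarrow\quad\alpha>1+\beta/2.\tag{1.1}$$

The ingredients have earlier sources. Trigonometric perturbations, and the bound for a wave integrated along a chord, appear in [Kur94, sec. 4.1]. The sign-flipping argument is Assouad's [Ass83] and rests on Le Cam's two-point method [LeC73]. Choosing a different one-dimensional subproblem at each point of the loss integral is an idea of Fan [Fan93], applied here in the frequency variable. The statistic in chapter 3 is the filtered-backprojection estimator of a linear functional (see [Kur94, sec. 6.3], and [BR95] for related work), applied to a cut-off exponential. Our contribution is to reduce the whole theorem to these two bounds at a single frequency.

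## 1.2 Notation

We write $\hat u(\xi)=\int e^{-i\xi\cdot x}\,du(x)$ for the Fourier transform, extended as usual to tempered distributions. The Sobolev norm of [Kur94] is then

$$\|u\|^2_{L^2_{-\alpha}(\mathbb R^2)}=\int_{\mathbb R^2}|\hat u(\xi)|^2w_\alpha(\xi)\,d\xi,\qquad w_\alpha(\xi)=(2\pi)^{-2}(1+|\xi|^2)^{-\alpha}.$$

We describe an estimator by its Fourier transform $U(\xi)$, so its loss is $\int|U-\hat\mu|^2w_\alpha\,d\xi\in[0,\infty]$. In the lower bound, $U$ may be any jointly measurable function of $\xi$, the observations $Y_1,\dots,Y_n$, and an independent randomizing variable. This covers estimators with values in $P(S)$ or in a Sobolev space, since a Borel map into a separable $L^2$ space has a jointly measurable version.

# Chapter 2. Lower Bounds on Minimax Risk

## 2.1 Sobolev losses of arbitrary order

The necessity of the condition $\alpha>1+\beta/2$ follows from a bound valid for every sample size.

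**Theorem 2.1.1** *There is an absolute constant $\rho\ge2$ such that, for all $\alpha\in\mathbb R$, $\beta\in\{0,1\}$ and $n\ge1$,*

$$r_{n,\beta}(\alpha)\ \ge\ \frac{2^{-11}}{n}\int_{\rho\le|\xi|\le n^{1/5}/4}|\xi|^\beta w_\alpha(\xi)\,d\xi.$$

*Proof.* Let $\mu_0$ be the uniform probability measure on the disk $\{|x|\le1/2\}\subset S$, and let $E_0$ denote expectation under $\mu_0$. By the Riemann–Lebesgue lemma, we can choose $\rho\ge2$ so that $|\hat\mu_0(\eta)|\le1/4$ for $|\eta|\ge\rho$.

Put $m=n^{1/5}/2$ and $\Lambda=\{k\in\mathbb Z^2:0<|k|\le m\}$. For $\sigma\in\{-1,1\}^\Lambda$, define

$$d\mu_\sigma(x)=\Big(1+\sum_{k\in\Lambda}\sigma_ka_k\sin(k\cdot x)\Big)d\mu_0(x),\qquad a_k=\sqrt{\frac{|k|^\beta}{16n}}.$$

The sines are odd and $\sum_k a_k\le8m^2\sqrt{m/(16n)}<1/2$, so $\mu_\sigma\in P(S)$. The likelihood ratio of one observation under $\mu_\sigma$, relative to $\mu_0$, is the conditional expectation of this density given $Y$:

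$$g_\sigma=1+\sum_{k\in\Lambda}\sigma_ka_kh_k\ \ge\ \frac12,\qquad h_k(Y)=E_0[\sin(k\cdot X)\mid Y].$$

The likelihood ratio of the sample is $G_\sigma=\prod_{j=1}^n g_\sigma(Y_j)$.

Fix $\xi$ with $\rho\le|\xi|\le m/2$, and choose $k\in\mathbb Z^2$ with $|k-\xi|\le1$. Then $k\in\Lambda$, $|k|\ge|\xi|/2$ and $|\xi+k|\ge\rho$. Let $\tau$ be $\sigma$ with its $k$th sign reversed. Since $\hat\mu_0(\xi-k)=E_0\cos((\xi-k)\cdot X)\ge\cos(1/2)>3/4$, the two Fourier transforms are separated at $\xi$:

$$|\hat\mu_\sigma(\xi)-\hat\mu_\tau(\xi)|=a_k\,|\hat\mu_0(\xi-k)-\hat\mu_0(\xi+k)|\ \ge\ a_k/2.\tag{2.1}$$

The two samples are nevertheless hard to distinguish. Lemma 2.1.3 below gives $E_0h_k^2\le8|k|^{-\beta}$. Using $g_\sigma,g_\tau\ge1/2$, we get

$$1-E_0\sqrt{g_\sigma g_\tau}=\tfrac12E_0(\sqrt{g_\sigma}-\sqrt{g_\tau})^2\le\tfrac14E_0(g_\sigma-g_\tau)^2=a_k^2E_0h_k^2\le\frac1{2n}.$$

By independence,

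$$E_0\sqrt{G_\sigma G_\tau}\ \ge\ \Big(1-\frac1{2n}\Big)^n\ \ge\ \frac12.\tag{2.2}$$

Now take any estimator $U$, and set $e_\sigma(\xi)=E_{\mu_\sigma}|U(\xi)-\hat\mu_\sigma(\xi)|^2$. Multiply (2.1) by (2.2). The triangle inequality, followed by the Cauchy–Schwarz inequality with $E_0G_\sigma=E_0G_\tau=1$, gives

$$\frac{a_k}4\le E_0\Big[\big(|U(\xi)-\hat\mu_\sigma(\xi)|+|U(\xi)-\hat\mu_\tau(\xi)|\big)\sqrt{G_\sigma G_\tau}\Big]\le\sqrt{e_\sigma(\xi)}+\sqrt{e_\tau(\xi)}.$$

Hence $e_\sigma(\xi)+e_\tau(\xi)\ge a_k^2/32$. Reversing the $k$th sign permutes the sign vectors, so

$$2^{-|\Lambda|}\sum_\sigma e_\sigma(\xi)\ \ge\ \frac{a_k^2}{64}\ \ge\ 2^{-11}\,\frac{|\xi|^\beta}{n}.$$

Integrate this against $w_\alpha$ over $\rho\le|\xi|\le m/2$. The resulting left side is at most the average risk of $U$ over the measures $\mu_\sigma$, and therefore at most its maximum risk. $\square$

**Corollary 2.1.2** *If $\alpha\le1+\beta/2$, then $n\,r_{n,\beta}(\alpha)\to\infty$.*

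*Proof.* By (1.1), the integral in theorem 2.1.1 tends to infinity. $\square$

The geometry of lines entered the argument only through the following estimate.

**Lemma 2.1.3** *For $k\ne0$, the function $h_k(Y)=E_0[\sin(k\cdot X)\mid Y]$ satisfies $E_0h_k^2\le8|k|^{-\beta}$.*

*Proof.* For $\beta=0$, use $|h_k|\le1$. For $\beta=1$, write $X=s\omega+t\omega^\perp$, where $\omega^\perp=(-\sin\theta,\cos\theta)$. By rotational invariance, $(s,t)$ is uniform on the disk and independent of $\theta$. Let $\ell=\sqrt{1-4s^2}$ be the length of the observed chord. Then $s$ has density $4\ell/\pi$ on $(-1/2,1/2)$, so $E_0\ell^{-1}=4/\pi$.

Write the acute angle between the lines spanned by $k$ and $\omega$ as $\pi v/2$. Then $v$ is uniform on $[0,1]$ and independent of $\ell$, and $|k\cdot\omega^\perp|=|k|\sin(\pi v/2)\ge|k|v$. Given $Y$, the coordinate $t$ is uniform on $[-\ell/2,\ell/2]$. Therefore

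$$|h_k|=\Big|\frac1\ell\int_{-\ell/2}^{\ell/2}\sin(s\,k\cdot\omega+t\,k\cdot\omega^\perp)\,dt\Big|\le\min\Big\{1,\frac2{\ell|k|v}\Big\}.$$

Since $\int_0^\infty\min\{1,b^2/v^2\}\,dv=2b$ for $b>0$, we conclude that

$$E_0h_k^2\le\frac4{|k|}E_0\ell^{-1}=\frac{16}{\pi|k|}\le\frac8{|k|}.\qquad\square$$

# Chapter 3. Upper Bounds on Minimax Risk

## 3.1 Sobolev losses of order $<-1$

For sufficiency, we estimate $\hat\mu(\xi)$ by a sample mean and then pass to the nearest probability measure.

**Theorem 3.1.1** *There is an absolute constant $C$ such that, for all $\alpha>1$, $\beta\in\{0,1\}$ and $n\ge1$, some nonrandomized estimator $\tilde\mu_n$ with values in $P(S)$ satisfies*

$$\sup_{\mu\in P(S)}E_\mu\|\tilde\mu_n-\mu\|^2_{L^2_{-\alpha}(\mathbb R^2)}\le C\int_{\mathbb R^2}\min\Big\{1,\frac{(1+|\xi|)^\beta}n\Big\}\,w_\alpha(\xi)\,d\xi.$$

*Proof.* For $\beta=0$, take the empirical measure. Its Fourier transform at $\xi$ has mean $\hat\mu(\xi)$ and variance at most $1/n$.

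For $\beta=1$, lemma 3.1.3 below provides an unbiased estimator $Z_\xi(Y)$ of $\hat\mu(\xi)$ with second moment at most $C(1+|\xi|)$, where $C\ge1$. Define

$$U(\xi)=\frac1n\sum_{j=1}^nZ_\xi(Y_j)\quad\text{if }1+|\xi|\le n,$$

and $U(\xi)=0$ otherwise. Since $|\hat\mu|\le1$, we have

$$E_\mu|U(\xi)-\hat\mu(\xi)|^2\le C\min\{1,(1+|\xi|)/n\}.$$

Integrating against $w_\alpha$ gives the required risk bound for $U$.

To obtain a probability measure, consider the convex set $\mathcal C=\{\hat\nu:\nu\in P(S)\}$ in the Hilbert space $L^2(w_\alpha\,d\xi)$. This set is compact. Indeed, every sequence in $P(S)$ has a weakly convergent subsequence. Along it the Fourier transforms converge pointwise and are bounded by $1$, so they converge in norm because $w_\alpha$ is integrable.

The nearest-point projection onto $\mathcal C$ is therefore well defined and 1-Lipschitz, and it fixes $\hat\mu$. The function $U$ is bounded and compactly supported, so it lies in $L^2(w_\alpha\,d\xi)$. Projecting it gives a measurable estimator with values in $P(S)$ and no larger loss. $\square$

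**Corollary 3.1.2** *If $\alpha>1+\beta/2$, these estimators have maximum risk $O(n^{-1})$.*

*Proof.* By (1.1), $\int(1+|\xi|)^\beta w_\alpha(\xi)\,d\xi$ is finite. $\square$

We now construct the statistic $Z_\xi$.

**Lemma 3.1.3** *For line observations, there are a jointly measurable function $Z_\xi(\theta,s)$ and an absolute constant $C\ge1$ such that, for all $\xi\in\mathbb R^2$ and $\mu\in P(S)$,*

$$E_\mu Z_\xi=\hat\mu(\xi),\qquad\sup_{\theta,s}|Z_\xi|\le C(1+|\xi|),\qquad E_\mu|Z_\xi|^2\le C(1+|\xi|).$$

*Proof.* Fix a Schwartz function $K$ on $\mathbb R^2$ with $\hat K=1$ on $S$, and a constant $A$ with $|K(\eta)|\le A(1+|\eta|)^{-3}$. Define

$$Z_\xi(\theta,s)=\pi\int_{\mathbb R}|t|\,K(t\omega-\xi)\,e^{-its}\,dt.$$

In the polar coordinates $\eta=t\omega$, with $t\in\mathbb R$ and $\theta\in[0,\pi)$, we have $d\eta=|t|\,dt\,d\theta$. Averaging over $\theta$ thus gives $E_\mu|Z_\xi|\le\|K\|_{L^1}$ and

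$$E_\mu[Z_\xi\mid X]=\int_{\mathbb R^2}K(\eta-\xi)e^{-i\eta\cdot X}\,d\eta=e^{-i\xi\cdot X}\hat K(X)=e^{-i\xi\cdot X}.$$

This proves unbiasedness. Next, $|t|\le(1+|\xi|)(1+|t\omega-\xi|)$ and $|t\omega-\xi|\ge|t-\omega\cdot\xi|$, so

$$|Z_\xi|\le\pi A(1+|\xi|)\int_{\mathbb R}\frac{dt}{(1+|t-\omega\cdot\xi|)^2}=2\pi A(1+|\xi|).$$

Finally, $E_\mu|Z_\xi|^2\le\sup|Z_\xi|\cdot E_\mu|Z_\xi|\le2\pi A\|K\|_{L^1}(1+|\xi|)$. $\square$

Corollaries 2.1.2 and 3.1.2 together prove theorem 1.1.1.

**Remark 3.1.4** For line observations, evaluating the integrals in theorems 2.1.1 and 3.1.1 gives more. For all large $n$, with positive constants $c_1,c_2$ depending only on $\alpha$,

$$c_1\frac{\log n}n\le r_{n,1}(3/2)\le c_2\frac{\log n}n,$$

and

$$c_1n^{-2(\alpha+1)/5}\le r_{n,1}(\alpha)\le c_2n^{-2(\alpha-1)}\qquad(1<\alpha<3/2).$$

In the second display, the lower bound removes the arbitrarily small loss in the exponent of [Kur94, thm. 4.2.1]. The upper bound has the exponent conjectured in [Kur94, rem. 4.2.5]. These two exponents differ, and we do not determine the exact rate for $1<\alpha<3/2$.

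# Bibliography

[Ass83] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.*, 296:1021–1024, 1983.

[BR95] P. J. Bickel and Y. Ritov. Estimating linear functionals of a PET image. *IEEE Trans. Med. Imaging*, 14:81–87, 1995.

[Cav00] L. Cavalier. Efficient estimation of a density in a problem of tomography. *Ann. Statist.*, 28:630–647, 2000.

[Cho26] A. Cholaquidis. Sharp stability for restricted Cramér–Wold projections. Preprint, arXiv:2612.32456, 2026.

[Fan93] J. Fan. Adaptively local one-dimensional subproblems with application to a deconvolution problem. *Ann. Statist.*, 21:600–610, 1993.

[JS90] I. M. Johnstone and B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, 18:251–280, 1990.

[Kur94] A. Kuruc. *Probability Measure Estimation in Positron Emission Tomography Using Loss Functions Based on Sobolev Norms*. PhD thesis, Massachusetts Institute of Technology, Cambridge, MA, 1994.

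[LeC73] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53, 1973.
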